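\documentclass[12pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bone}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
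\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
 {\bfseries\Large A short proof of the limit theorems for the CLS estimator
  in nonprimitive unstable INAR(2) models}\\[4mm]
 Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the two limit theorems of Barczy, Isp\'any and Pap for the
conditional least squares estimator of the autoregressive parameter of a nonprimitive
unstable INAR(2) model. Only the second moment of the innovations is used, which
confirms their conjecture that the fourth moment condition can be dropped.
\end{abstract}

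\section{Introduction and main results}\label{sec_intro}

Integer-valued autoregressive (INAR) models describe time series of counts by replacing
the multiplications in an autoregression with random thinnings. The first order model is
due to McKenzie \cite{McK} and to Al-Osh and Alzaid \cite{AloAlz}. We use the higher
order model of Du and Li \cite{DuLi}, who showed that its conditional least squares (CLS)
estimator is asymptotically normal in the stable case.

For unstable models, Barczy, Isp\'any and Pap found the scaling limit of the process in
\cite{BIP11}. In \cite{BIP10} they determined the limit laws of the CLS estimator for the
two nonprimitive unstable models of order 2, with the innovation mean known. Their later
paper \cite{BIP14} covers all unstable models of order 2, for the estimator that fits the
innovation mean as well. Recently Lu and Isp\'any \cite{LuIsp} studied weighted least
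squares in the primitive case. The purpose of this note is to give a short proof of both
main theorems of \cite{BIP10}.

We write $\NN=\{1,2,\ldots\}$ and $\ZZ_+=\NN\cup\{0\}$. The arrows $\as$, $\stoch$ and
$\distr$ stand for convergence almost surely, in probability and in distribution, always
as $n\to\infty$. Throughout, $Z$ is a standard normal variable and $(\cW_t)_{t\in[0,1]}$
is a standard Wiener process.

\begin{Def}
The zero start INAR(2) process with autoregressive parameter $(\alpha,\beta)\in[0,1]^2$
is defined by $X_{-1}=X_0=0$ and
\begin{equation}\label{INAR2}
 X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\sum_{j=1}^{X_{k-2}}\eta_{k,j}+\vare_k,
 \qquad k\in\NN.
\end{equation}
Here all the variables $\xi_{k,j}$, $\eta_{k,j}$, $\vare_k$ are independent, the
$\xi_{k,j}$ are Bernoulli with mean $\alpha$, the $\eta_{k,j}$ are Bernoulli with mean
$\beta$, and the innovations $\vare_k$ have a common distribution on $\ZZ_+$.
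\end{Def}

The process is \emph{unstable} if $\alpha+\beta=1$ and \emph{nonprimitive} if
$\alpha\beta=0$, so the parameters of interest are $(1,0)$ and $(0,1)$. Let $\mu$ and
$\sigma^2$ be the mean and the variance of $\vare_1$. A \emph{CLS estimator}
$(\halpha_n,\hbeta_n)$ is any measurable function of $X_1,\ldots,X_n$ that minimizes
\begin{equation}\label{SS}
 \sum_{k=1}^n(X_k-\alpha'X_{k-1}-\beta'X_{k-2}-\mu)^2
\end{equation}
over $(\alpha',\beta')\in\RR^2$.

\begin{Thm}\label{10main}
If $(\alpha,\beta)=(1,0)$, $\EE(\vare_1^2)<\infty$ and $\mu>0$, then the CLS estimator of
the zero start INAR(2) process satisfies
\[
 \sqrt n\begin{bmatrix}\halpha_n-1\\ \hbeta_n\end{bmatrix}
 \distr\frac{2\sigma}{\sqrt{\mu^2+4\sigma^2}}\,Z\begin{bmatrix}-1\\1\end{bmatrix}.
\]
\end{Thm}

\begin{Rem}
This is \cite[Theorem 1.1]{BIP10} without the hypothesis $\EE(\vare_1^4)<\infty$. That a
second moment should suffice was conjectured in \cite[Remark 1.1]{BIP10}.
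\proofend
\end{Rem}

\begin{Thm}\label{01main}
Let $(\alpha,\beta)=(0,1)$, $\EE(\vare_1^2)<\infty$ and $\mu>0$. If $\sigma>0$, then the
CLS estimator of the zero start INAR(2) process satisfies
\[
 n\begin{bmatrix}\halpha_n\\ \hbeta_n-1\end{bmatrix}
 \distr\frac{\int_0^1\cW_t\,\dd\cW_t}{\int_0^1\cW_t^2\,\dd t}
 \begin{bmatrix}-1\\1\end{bmatrix}.
\]
If $\sigma=0$, then $(\halpha_n,\hbeta_n)=(0,1)$ almost surely for every $n\geq3$.
\end{Thm}

\begin{Rem}
This is \cite[Theorem 1.2]{BIP10}, and the ratio has the Dickey--Fuller distribution
\cite{DicFul}. The condition $\sigma>0$ is not stated in \cite{BIP10}, but it is used in
the last step of the proof there. The second assertion shows that it is necessary.
\proofend
\end{Rem}

\begin{Rem}
The obstacle in both theorems is that the regressors $X_{k-1}$ and $X_{k-2}$ are nearly
collinear. In \cite{BIP10} the normal equations are solved by Cramer's rule. For $(0,1)$
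this calls for three-term expansions, derived separately for even and odd $n$, for the
joint limit of nine functionals of a planar random walk, and for proofs that the leading
terms cancel. The closest earlier approach to ours is that of \cite{BIP14}, which passes
to the regressors $X_{k-1}$ and $X_{k-1}-X_{k-2}$ of Sims, Stock and Watson \cite{SSW}.
It proceeds through joint limit theorems for the coefficients of the normal equations,
and it keeps the fourth moment condition for $(1,0)$.

We regress on the sum and the difference of the two lags. Their inner product telescopes
to $X_{n-1}^2$, so the coefficient that makes them orthogonal is explicit, and the law of
large numbers gives its asymptotics in both cases at once. The inner product of the noise
with the sum then needs only a variance bound, and one scalar ratio is left. Its limit
follows from the scalar martingale central limit theorem for $(1,0)$, and from Donsker's
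theorem for a single random walk for $(0,1)$.

The individual devices are classical. Sums and differences are used to separate the unit
roots $1$ and $-1$ by Chan and Wei \cite{ChaWei} and by Hylleberg et al.\ \cite{HEGY}.
The orthogonalization is that of Frisch and Waugh \cite{FriWau}. Squaring the recursion,
as in \eqref{square}, is the usual treatment of the Dickey--Fuller numerator, see
Phillips \cite{Phi}. Related identities, and the law of large numbers argument in
Proposition \ref{Pro_reduction}, also appear in \cite{BIP10}.
\proofend
\end{Rem}

Section \ref{sec_CLS} contains the reduction common to the two cases. Theorem
\ref{10main} is then proved in Section \ref{sec_10} and Theorem \ref{01main} in Section
\ref{sec_01}.

\section{CLS estimators}\label{sec_CLS}

From now on $(\alpha,\beta)\in\{(1,0),(0,1)\}$, $\EE(\vare_1^2)<\infty$ and $\mu>0$. The
thinnings are then deterministic, and \eqref{INAR2} reads
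\[
 X_k=\alpha X_{k-1}+\beta X_{k-2}+\mu+M_k,\qquad M_k:=\vare_k-\mu.
\]
Let $\cF_k$ be generated by $\vare_1,\ldots,\vare_k$, with $\cF_0$ trivial. Thus $X_k$ is
$\cF_k$-measurable and $M_k$ is independent of $\cF_{k-1}$. Put
\[
 S_k:=X_k+X_{k-1},\qquad D_k:=X_k-X_{k-1},\qquad k\in\ZZ_+,
\]
and consider the following vectors of the Euclidean space $\RR^n$:
\[
 \bM_n:=(M_1,\ldots,M_n),\qquad \bS_n:=(S_0,\ldots,S_{n-1}),\qquad
 \bD_n:=(D_0,\ldots,D_{n-1}).
\]
Since $S_kD_k=X_k^2-X_{k-1}^2$, we have
\begin{equation}\label{telescope}
 \langle\bS_n,\bD_n\rangle=X_{n-1}^2.
\end{equation}
Let $\Omega_n$ be the event that $X_j\ne0$ for some $j\leq n-2$.

\begin{Lem}\label{Lem_CLS}
On $\Omega_n$ the CLS estimator is unique, and
\begin{equation}\label{error}
 \begin{bmatrix}\halpha_n-\alpha\\ \hbeta_n-\beta\end{bmatrix}
 =a_n\begin{bmatrix}1\\1\end{bmatrix}+b_n\begin{bmatrix}1\\-1\end{bmatrix},
\end{equation}
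where
\begin{equation}\label{abc}
 c_n:=\frac{X_{n-1}^2}{\|\bS_n\|^2},\qquad
 b_n:=\frac{\langle\bM_n,\bD_n-c_n\bS_n\rangle}{\|\bD_n-c_n\bS_n\|^2},\qquad
 a_n:=\frac{\langle\bM_n,\bS_n\rangle}{\|\bS_n\|^2}-c_nb_n.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
If $j$ is the first index with $X_j\ne0$, then $S_j=D_j\ne0$ and $S_{j+1}\ne D_{j+1}$.
Hence $\bS_n$ and $\bD_n$ are linearly independent on $\Omega_n$. For
$(\alpha',\beta')=(\alpha+a+b,\beta+a-b)$ the sum \eqref{SS} equals
\[
 \|\bM_n-a\bS_n-b\bD_n\|^2=\|\bM_n-(a+c_nb)\bS_n-b(\bD_n-c_n\bS_n)\|^2.
\]
By \eqref{telescope}, the nonzero vectors $\bS_n$ and $\bD_n-c_n\bS_n$ are orthogonal.
Projecting $\bM_n$ on each of them gives the unique minimizer $(a,b)=(a_n,b_n)$.
\proofend

\medskip
Outside $\Omega_n$ we set $a_n=b_n=c_n=0$. Let $\vare_n^*:=\max_{k\leq n}\vare_k$, and
let $\lambda:=\mu$ in the case $(1,0)$ and $\lambda:=\mu/2$ in the case $(0,1)$.

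\begin{Pro}\label{Pro_reduction}
We have $\PP(\Omega_n)\to1$,
\begin{equation}\label{LLN}
 \frac{X_n}{n}\as\lambda,\qquad \frac{\|\bS_n\|^2}{n^3}\as\frac{4\lambda^2}{3},\qquad
 nc_n\as\frac34,\qquad \frac{\vare_n^*}{\sqrt n}\as0,
\end{equation}
and
\begin{equation}\label{MS}
 \langle\bM_n,\bS_n\rangle=\OP(n^{3/2}).
\end{equation}
Moreover, if $r\in\{1/2,1\}$ and $n^rb_n\distr\zeta$, then
$n^r(\halpha_n-\alpha,\hbeta_n-\beta)\distr(\zeta,-\zeta)$.
\end{Pro}

\noindent{\bf Proof.}
In the case $(1,0)$, $X_n$ is the sum of all $\vare_k$ with $k\leq n$. In the case
$(0,1)$, it is the sum of those for which $n-k$ is even. The strong law of large numbers
therefore gives $X_n/n\as\lambda>0$. In particular, almost surely $\Omega_n$ occurs for
all large $n$. Summing $S_k^2\sim4\lambda^2k^2$ gives the second limit in \eqref{LLN},
and the third follows from the first two. Since $n^{-1}\sum_{k=1}^n\vare_k^2$ has a finite
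almost sure limit, $\vare_n^2/n\as0$, which implies the fourth.

For $k\leq n$ we have $0\leq S_{k-1}\leq2(\vare_1+\cdots+\vare_n)$, and so
$\EE(S_{k-1}^2)\leq4n^2\EE(\vare_1^2)$. The martingale differences $M_kS_{k-1}$ are
orthogonal, whence
\[
 \EE\big(\langle\bM_n,\bS_n\rangle^2\big)=\sigma^2\sum_{k=1}^n\EE(S_{k-1}^2)=O(n^3).
\]
This proves \eqref{MS}. Finally, if $n^rb_n\distr\zeta$, then
$n^ra_n=\OP(n^{r-3/2})-c_nn^rb_n\stoch0$, and the last assertion follows from
\eqref{error}, $\PP(\Omega_n)\to1$ and Slutsky's lemma.
\proofend

\medskip
It remains to find the limit law of $b_n$. As $\PP(\Omega_n)\to1$, we may disregard the
complement of $\Omega_n$ in doing so.

\section{Proof for the nonprimitive unstable case {\boldmath$(1,0)$}}\label{sec_10}

Here $D_k=\vare_k$ for $k\in\NN$. We use the martingale central limit theorem in the
following form (Hall and Heyde \cite[Corollary 3.1]{HalHey}). For each $n$, let
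$Y_{n,1},\ldots,Y_{n,n}$ be square integrable martingale differences with respect to
$(\cF_k)$. If, for a constant $v\geq0$ and every $\theta>0$,
\[
 \sum_{k=1}^n\EE(Y_{n,k}^2\mid\cF_{k-1})\stoch v^2,\qquad
 \sum_{k=1}^n\EE\big(Y_{n,k}^2\bone_{\{|Y_{n,k}|>\theta\}}\mid\cF_{k-1}\big)\stoch0,
\]
then $\sum_{k=1}^nY_{n,k}\distr vZ$.

\medskip
\noindent{\bf Proof of Theorem \ref{10main}.}
Put $\tau:=(\sigma^2+\mu^2/4)^{1/2}>0$. For either of the choices $\gamma_n=c_n$ and
$\gamma_n=3/(4n)$, the strong law, \eqref{telescope} and \eqref{LLN} give
\begin{equation}\label{10norm}
 \begin{split}
 \frac{\|\bD_n-\gamma_n\bS_n\|^2}{n}
 &=\frac1n\sum_{k=1}^{n-1}\vare_k^2-2n\gamma_n\frac{X_{n-1}^2}{n^2}
   +(n\gamma_n)^2\frac{\|\bS_n\|^2}{n^3}\\
 &\as\sigma^2+\mu^2-\frac32\mu^2+\frac34\mu^2=\tau^2.
 \end{split}
\end{equation}
The first choice settles the denominator of $b_n$. In the numerator we may replace $c_n$
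by $3/(4n)$, because $(nc_n-3/4)\,n^{-3/2}\langle\bM_n,\bS_n\rangle\stoch0$ by
\eqref{LLN} and \eqref{MS}. Thus
\[
 \frac{\langle\bM_n,\bD_n-c_n\bS_n\rangle}{\sqrt n}=\sum_{k=1}^nH_{n,k}M_k+\oP(1),
 \qquad H_{n,k}:=\frac1{\sqrt n}\Big(D_{k-1}-\frac3{4n}S_{k-1}\Big).
\]
The weight $H_{n,k}$ is square integrable and $\cF_{k-1}$-measurable, so the variables
$Y_{n,k}:=H_{n,k}M_k$ are square integrable martingale differences. By \eqref{10norm}
with the second choice,
\[
 \sum_{k=1}^n\EE(Y_{n,k}^2\mid\cF_{k-1})=\sigma^2\sum_{k=1}^nH_{n,k}^2\as\sigma^2\tau^2.
\]
For $k\leq n$ we have $0\leq D_{k-1}\leq\vare_n^*$ and $0\leq S_{k-1}\leq2n\vare_n^*$,
hence $|H_{n,k}|\leq2\vare_n^*/\sqrt n$. Fix $\theta>0$. The function
$\varphi(h):=\EE\big(M_1^2\bone_{\{h|M_1|>\theta\}}\big)$, $h\geq0$, is nondecreasing,
and $\varphi(h)\to0$ as $h\to0$ by dominated convergence. Since $M_k$ is independent of
$\cF_{k-1}$, the last limit in \eqref{LLN} yields
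\[
 \sum_{k=1}^n\EE\big(Y_{n,k}^2\bone_{\{|Y_{n,k}|>\theta\}}\mid\cF_{k-1}\big)
 =\sum_{k=1}^nH_{n,k}^2\,\varphi(|H_{n,k}|)
 \leq\varphi\Big(\frac{2\vare_n^*}{\sqrt n}\Big)\sum_{k=1}^nH_{n,k}^2\as0.
\]
Therefore $\sum_{k=1}^nY_{n,k}\distr\sigma\tau Z$, and
\[
 \sqrt n\,b_n\distr\frac{\sigma\tau Z}{\tau^2}=\frac{2\sigma}{\sqrt{\mu^2+4\sigma^2}}\,Z.
\]
The theorem follows from Proposition \ref{Pro_reduction} and the symmetry of $Z$.
\proofend

\section{Proof for the nonprimitive unstable case {\boldmath$(0,1)$}}\label{sec_01}

Here $X_k-X_{k-2}=\vare_k$, that is,
\begin{equation}\label{rec}
 D_k=\vare_k-D_{k-1},\qquad k\in\NN,\qquad D_0=0.
\end{equation}
We use Donsker's theorem (Billingsley \cite[Theorem 14.1]{Bil}): if $(T_j)_{j\in\ZZ_+}$
is a random walk started at $0$ whose i.i.d.\ steps have mean $0$ and standard deviation
$s\in(0,\infty)$, then
$(n^{-1/2}T_{\lfloor nt\rfloor})_{t\in[0,1]}\distr(s\cW_t)_{t\in[0,1]}$ in the Skorokhod
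topology.

\begin{Lem}\label{Lem_Donsker}
If $\sigma>0$, then
\[
 \Big(\frac{D_n^2}{n},\,\frac{\|\bD_n\|^2}{n^2}\Big)
 \distr\Big(\sigma^2\cW_1^2,\,\sigma^2\int_0^1\cW_t^2\,\dd t\Big).
\]
\end{Lem}

\noindent{\bf Proof.}
By \eqref{rec}, $D_{2j}=\sum_{i=1}^j(\vare_{2i}-\vare_{2i-1})$ is a random walk with
i.i.d.\ steps of mean $0$ and variance $2\sigma^2$. Apply Donsker's theorem to it and
replace $t$ by $t/2$. Since $(\sqrt2\,\cW_{t/2})_t$ is a standard Wiener process, we get
$(n^{-1/2}D_{2\lfloor nt/2\rfloor})_{t\in[0,1]}\distr(\sigma\cW_t)_{t\in[0,1]}$. Again by
\eqref{rec}, $|D_{\lfloor nt\rfloor}|$ and $|D_{2\lfloor nt/2\rfloor}|$ differ by at most
$\vare_n^*$ for all $t\in[0,1]$. As $\vare_n^*/\sqrt n\as0$, it follows that
\[
 \big(n^{-1/2}|D_{\lfloor nt\rfloor}|\big)_{t\in[0,1]}
 \distr\big(\sigma|\cW_t|\big)_{t\in[0,1]}.
\]
The continuous map $f\mapsto\big(f(1)^2,\int_0^1f(t)^2\,\dd t\big)$ turns this into the
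assertion.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{01main}.}
If $\sigma=0$, then almost surely $X_1=\mu>0$ and $\bM_n=0$, so Lemma \ref{Lem_CLS} gives
$(\halpha_n,\hbeta_n)=(0,1)$ for $n\geq3$.

Let $\sigma>0$. Write \eqref{rec} as $D_k-\mu/2=M_k-(D_{k-1}-\mu/2)$ and square it:
\begin{equation}\label{square}
 (D_k-\mu/2)^2-(D_{k-1}-\mu/2)^2=M_k\vare_k-2M_kD_{k-1}.
\end{equation}
Summing over $k=1,\ldots,n$ gives
\[
 2\langle\bM_n,\bD_n\rangle=\sum_{k=1}^nM_k\vare_k-D_n^2+\mu D_n
 =n\sigma^2-D_n^2+\oP(n).
\]
The last step uses the law of large numbers with $\EE(M_1\vare_1)=\sigma^2$, and the bound
$D_n=\OP(\sqrt n)$ from Lemma \ref{Lem_Donsker}. By \eqref{telescope}, \eqref{LLN} and
\eqref{MS},
\[
 c_n\langle\bM_n,\bS_n\rangle=\OP(\sqrt n),\qquad
 \|\bD_n-c_n\bS_n\|^2=\|\bD_n\|^2-c_nX_{n-1}^2=\|\bD_n\|^2+\OP(n).
\]
We insert these three relations into \eqref{abc}. Since $\int_0^1\cW_t^2\,\dd t>0$ almost
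surely, Lemma \ref{Lem_Donsker} and the continuous mapping theorem yield
\[
 nb_n=\frac{\sigma^2-n^{-1}D_n^2+\oP(1)}{2n^{-2}\|\bD_n\|^2+\oP(1)}
 \distr\frac{1-\cW_1^2}{2\int_0^1\cW_t^2\,\dd t}
 =-\frac{\int_0^1\cW_t\,\dd\cW_t}{\int_0^1\cW_t^2\,\dd t},
\]
where the last equality is It\^o's formula. Proposition \ref{Pro_reduction} with $r=1$
completes the proof.
\proofend

\end{document}
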